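# Sharp Error Bounds for Two-Layer Neural Networks under Time-Correlated Gaussian Input Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolomvaki et al. (2026) showed that a wide two-layer ReLU network converges to a small error region when its inputs are multiplied by fresh Gaussian masks of variance $\kappa^2$. We determine what remains of this guarantee when the masks keep their distribution but are dependent across iterations, as they are on a fading channel. After $K$ steps of size $\eta$, the worst-case loss on the clean data is
$$\Theta(\kappa^2+\kappa^3\eta K).$$
The upper bound allows arbitrary dependence. The lower bound uses stationary masks, and holds for every non-degenerate dataset that has a sample with a nonzero label and two nonzero coordinates. Arbitrarily weak masks can therefore make the clean loss arbitrarily large, while the average loss observed during training stays $O(\kappa^2)$. The cause is geometric: each slow loop of the mask shifts the prediction in proportion to an area enclosed by the loop.

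## 1 Introduction

Multiplicative input noise is used deliberately in Gaussian dropout, and it arises unavoidably when data cross a wireless channel. Kolomvaki, Liao, Dramko, Guang and Kyrillidis (2026) model both by replacing an input $x$ with $x\odot\mathbf c$, where $\mathbf c\sim\mathcal N(\mathbf 1,\kappa^2I)$. For an overparameterized two-layer ReLU network, they prove that the clean loss converges linearly to an error region controlled by $\kappa$.

Their analysis draws an independent mask at every iteration, and they list this among its limitations. The restriction matters for their wireless application, since a physical channel stays correlated over its coherence time (Tse and Viswanath, 2005). One might expect it to be only technical. A completely frozen mask just perturbs the dataset by $O(\kappa)$, so both extremes of correlation appear harmless. This leads to the question:

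> *Does the error region survive when the masks are dependent across iterations, and if so, for how long?*

**Our Contributions.** We answer this question up to constant factors, for the same network, initialization and update rule.

- *A guarantee under arbitrary dependence.* The clean loss converges linearly down to $O(\kappa^2+\kappa^3\eta K)$, whatever the joint law of the masks. The bound does not grow with the width (Theorem 5.1).
- *A matching lower bound.* Under a mild condition on one sample, a stationary mask process attains this bound (Theorem 5.2). Hence a guarantee of order $\kappa^2$ holds for all joint laws exactly when $\eta K=O(1/\kappa)$. A bounded loss is guaranteed exactly when $\eta K=O(\kappa^{-3})$.
- *A formula for the drift.* For a slowly varying mask, the error of the clean prediction is a line integral along the path of the mask (Theorem 4.2).
- *A separation between Gaussian channel models.* On one dataset, independent masks and frozen masks both give loss $\kappa^2$, up to a logarithm. A single Doppler tone makes the loss large. So does every smooth Gaussian process with finite-range correlation, if it varies slowly enough (Theorem 5.3).

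## 2 Related Work

**Training with Input Noise.** Input noise is classically understood as a regularizer (Bishop, 1995). Hanin and Sun (2020) study its effect on optimization in linear regression, and Ding et al. (2023) in kernel regression. The closest work is Theorem 5.6 of Kolomvaki et al. (2026). It assumes independent masks, its error region contains a term $\kappa^2\tau^2m^2nd$ that grows with the width $m$, and its proof requires $\kappa=O(K^{-2})$. Our upper bound shows that wide enough networks do not need independence in that range. Our lower bound shows where any extension to longer horizons must use it.

**Gradient Methods with Dependent Data.** Markovian data bias constant-step stochastic gradient methods (Nagaraj et al., 2020; Huo et al., 2023). Without sufficient excitation, bounded disturbances can make the weights of a least-mean-squares (LMS) filter drift (Sethares et al., 1986), which is the linear ancestor of our effect. Banman et al. (2022) obtain divergence from a resonance between covariate shift and momentum. Transport by slow cyclic driving is known in physics as a geometric phase (Sinitsyn, 2009). In our problem the labels are fixed, the law of each mask is prescribed, and there is no momentum. The new result is the exact worst-case rate for the predictions of a ReLU network.

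**Neural Tangent Kernel (NTK).** We follow the linearization of Jacot et al. (2018) and Du et al. (2019), made uniform over inputs by a VC argument as in Xu and Zhu (2021). We also borrow two tools from least squares: the energy inequality for LMS (Hassibi et al., 1996), and an operator bound on the covariance of the iterates (Bach and Moulines, 2013).

## 3 Problem Setup

For data $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ and $\sigma=\max\{0,\cdot\}$, let
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad \mathcal L(W)=\frac12\sum_{i=1}^n\big(f(W,x_i)-y_i\big)^2 .$$
The signs $a_r\sim\mathrm{Unif}\{\pm1\}$ and the initial weights $w_{0,r}\sim\mathcal N(0,\tau^2I)$ are independent. Only $W$ is trained. Given masks $\mathbf C_k=(\mathbf c_{k,i})_{i\le n}$, put $x_{k,i}=x_i\odot\mathbf c_{k,i}$ and
$$W_{k+1}=W_k-\eta\nabla\mathcal L_{\mathbf C_k}(W_k),\qquad \mathcal L_{\mathbf C_k}(W)=\frac12\sum_{i=1}^n\big(f(W,x_{k,i})-y_i\big)^2 .$$

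**Assumption 3.1.** We have $0<\|x_i\|\le1$ for all $i$, and no two inputs are parallel.

Let $\mathcal K(x,x')=x^\top x'\,(\pi-\angle(x,x'))/(2\pi)$. Under this assumption, the matrix $H=(\mathcal K(x_i,x_j))_{ij}$ has least eigenvalue $\lambda_0>0$ (Du et al., 2019).

**Definition 3.2.** A mask process $(\mathbf C_k)_{k\ge0}$ is *admissible* if it is independent of the initialization and, for each fixed $k$, the vectors $\mathbf c_{k,1},\dots,\mathbf c_{k,n}$ are i.i.d. $\mathcal N(\mathbf 1,\kappa^2I)$. The joint law across iterations is unrestricted.

Fix a failure probability $\delta\in(0,1)$. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on the dataset, $\tau$ and $\delta$. In Theorem 5.3(d), all constants may also depend on the covariance $\rho$. They never depend on $\kappa,\eta,K$ or $m$. We write $t=\eta K$.

**Assumption 3.3.** For a small enough constant $c_0$ and a large enough constant $C_0$,
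$$\kappa\le c_0,\qquad \eta\le\frac1{4n},\qquad t\ge C_0\log\frac1\kappa,\qquad K\le e^{c_0/\kappa^2},\qquad m\ge C_0\,\frac{t^5}{\kappa^4}.$$

Both assumptions are in force throughout. The bound on $K$ ensures that, with high probability, every mask is close to $\mathbf 1$. Our lower bounds therefore owe nothing to rare large masks or to an unstable step size.

## 4 Drift of the Prediction under a Slowly Varying Mask

A mask changes both the length and the direction of an input. The network is positively homogeneous, so multiplying the input by a gain $g$ has the same effect on the fitting problem as dividing the label by $g$. We study a mask that varies the gain and one direction.

Suppose that $x_1$ has $\ell\ge2$ nonzero coordinates. Let $\xi$ be a unit vector supported on these coordinates, with entries summing to zero, and put $v=x_1\odot\xi$.

**Definition 4.1.** A *slow path* of speed $\omega$ and amplitude $\nu$ is a sequence of inputs
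$$x_{k,1}=g(\omega k)\,\big(x_1+p(\omega k)\,v\big),\qquad x_{k,i}=\tilde x_i\quad(i\ge2).$$
Here $g,p$ are $C^1$ functions on $[0,U]$, with $U=\omega K$. Each of $|g-1|$, $|p|$, $|g'|$, $|p'|$ and $\|\tilde x_i-x_i\|$ is at most $\nu$. The *effective label* is $b=y_1/g$.

**Theorem 4.2.** *There are a constant $\nu_1>0$ and a function $\Gamma$ on $[-\nu_1,\nu_1]^2$, determined by $x_1$, $v$ and the $\tilde x_i$, with*
$$\Gamma(p,q)=\gamma_1p+\gamma_2\big(|q-p|-|q|\big)+O(p^2+q^2),\qquad |\gamma_1|\le C,\quad \gamma_2\asymp1, \tag{1}$$
*such that the following holds with probability at least $1-\delta$ over the initialization. For every slow path of amplitude $\nu\in[\kappa,\nu_1]$,*
$$f(W_K,x_1)-y_1=\int_0^U\Gamma\big(p(U),p(u)\big)\,b'(u)\,du+\mathcal E, \tag{2}$$
*where the error satisfies the following bounds.*

*(i) If $1\le U\le t^{1/5}$, then $|\mathcal E|\le C$.*

*(ii) Suppose that $1/\nu\le U\le\sqrt{t/\nu}$, and that every interval of length one splits into at most three intervals on which $p$ is monotone. Then*
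$$|\mathcal E|\le C\Big(\nu+\nu^2U\cdot U\sqrt{\nu/t}\Big).$$

**Remark 4.3.** Suppose that $(p,b)$ runs around a closed loop. The $\gamma_1$ term integrates to zero. By Green's theorem, the $\gamma_2$ term gives $\pm2\gamma_2$ times the signed area of the part of the loop between the lines $p=0$ and $p=p(U)$. This is typically of order $\nu^2$. It does not shrink when the loop is run more slowly, and it adds up over repeated loops.

*Proof sketch.* We construct a curve in the tangent feature space that interpolates the masked data at every moment and moves only along the current features. Since the direction $p$ is one-dimensional, the present effect of a past change in $b$ depends only on where $p$ was then and where it is now. A Volterra equation determines this effect, and superposition gives (2). The energy inequality shows that gradient descent follows the curve. Appendix A contains the full proof.

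## 5 Convergence and Divergence of Training with Dependent Masks

We first state what holds for every joint law.

**Theorem 5.1.** *For every admissible mask process and every $k\le K$, with probability at least $1-\delta$,*
$$\mathcal L(W_k)\le C\Big(1-\frac{\eta\lambda_0}2\Big)^{2k}+C\big(\kappa^2+\kappa^3\eta k\big),\qquad \frac1K\sum_{j<K}\mathcal L_{\mathbf C_j}(W_j)\le C\Big(\kappa^2+\frac1t\Big).$$
*In particular, $\mathcal L(W_K)\le C(\kappa^2+\kappa^3\eta K)$ with probability at least $1-\delta$.*

The term that grows with the horizon cannot be improved.

**Theorem 5.2.** *Suppose that $y_1\ne0$ and that $x_1$ has at least two nonzero coordinates. For all $\kappa,\eta,K$ there is a stationary admissible mask process such that, with probability at least $1-\delta$,*
$$\mathcal L(W_K)\ge c\big(\kappa^2+\kappa^3\eta K\big).$$
*If $x_1$ has exactly two nonzero coordinates, the process is jointly Gaussian.*

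*Proof sketch for both theorems.* Masks of size $\kappa$ move the parameters at most $O(\sqrt\kappa+\kappa\sqrt t)$ away from the unmasked trajectory. The ReLU tangent features of a masked input and a clean input differ by $O(\sqrt\kappa)$. The product of these quantities bounds the clean residual. For the lower bound, we run one mask around a loop. Theorem 4.2(ii) allows of order $\sqrt{t/\kappa}$ loops, each of which contributes of order $\kappa^2$. The resulting residual has order $\kappa^{3/2}\sqrt t$. The full proofs are in Appendix B.

**Gaussian Channel Models.** We now compare four stationary Gaussian processes. All have independent coordinates and the same law at each iteration.

**Theorem 5.3.** *Let $n=1$, $x_1=(1,1)/\sqrt2$ and $y_1=1$. Each of the following holds with probability at least $1-\delta$.*

*(a) (Independent masks.) If the $\mathbf c_k$ are independent, then $\mathcal L(W_K)\le C\kappa^2\log K$.*

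*(b) (Frozen mask.) If $\mathbf c_k=\mathbf c_0$ for all $k$, then $\mathcal L(W_K)\asymp\kappa^2$.*

*(c) (One Doppler tone.) Let $\mathbf c_k=\mathbf 1+\kappa(\mathbf A\cos\omega k+\mathbf B\sin\omega k)$, where $\mathbf A,\mathbf B$ are independent $\mathcal N(0,I_2)$ vectors. If $C/\kappa\le\omega K\le c\sqrt{t/\kappa}$, then*
$$\mathcal L(W_K)\asymp\kappa^4(\omega K)^2 .$$

*(d) (Smooth finite-range fading.) Let $\mathbf c_k=\mathbf 1+\kappa\mathbf z(\omega k)$. The coordinates of $\mathbf z$ are independent centered stationary Gaussian processes with $C^1$ paths. Their common covariance $\rho$ is $C^2$, satisfies $\rho(0)=1$, and vanishes outside $[-1,1]$. If $C\kappa^{-4}\le\omega K\le t^{1/5}$, then*
$$\mathcal L(W_K)\asymp\kappa^4\,\omega K .$$

**Remark 5.4.** Fix $\eta$, take $t\asymp\kappa^{-4}$, and let $\kappa\to0$. The clean loss tends to zero in (a) and (b). In (c), with the largest permitted $\omega$, it grows like $1/\kappa$. By Theorem 5.1, the average masked loss is $O(\kappa^2)$ in all three cases, so monitoring it would not reveal the failure. Part (d) shows that periodicity is not needed. There the enclosed areas have random signs, and the prediction performs a random walk.

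**Remark 5.5.** The exponent $3$ comes from the kink of the ReLU, which makes the tangent features only $\frac12$-Hölder in the input. For a kernel with Lipschitz features, the proof of Theorem 5.1 gives $\kappa^2+\kappa^4t$ instead.

## 6 Conclusion

Without independence across iterations, Gaussian input masking has worst-case clean loss $\Theta(\kappa^2+\kappa^3\eta K)$. The variance of the masks alone guarantees an error of order $\kappa^2$ up to training time $1/\kappa$. After that, their temporal structure matters. Slowly varying masks can be far more harmful than either independent or frozen ones.

**Limitations and Future Work.** Our bounds are sharp in $\kappa$, $\eta$ and $K$, but we do not track their dependence on the dataset. The required width is polynomial and has not been optimized. The worst-case frequency depends on the horizon. Theorem 5.3 treats a single planar sample, and we do not know whether part (d) extends to masks that fade independently in many coordinates.

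# Supplementary Material

**Notation.** Let $\mathcal H=L^2(\mathcal N(0,I_d);\mathbb R^d)$ and $\Phi(x)(w)=x\,\mathbb I\{w^\top x\ge0\}$, so that $\langle\Phi(x),\Phi(x')\rangle=\mathcal K(x,x')$. Put
$$f_0=f(W_0,\cdot),\qquad F(\theta,x)=f_0(x)+\langle\theta,\Phi(x)\rangle .$$
The function $F$ is positively homogeneous in $x$.

Write $X=(x_i)_i$ and $X_k=(x_{k,i})_i$, and apply functions to these tuples entrywise. Let $J_k\theta=(\langle\theta,\Phi(x_{k,i})\rangle)_i$. Define $J$ from $X$, and $\tilde J$ from any tuple $\tilde X$, in the same way. The *kernel iterates* are
$$\theta_0=0,\qquad\theta_{k+1}=\theta_k-\eta J_k^*\big(F(\theta_k,X_k)-y\big).$$
Differences of trajectories will obey recursions of the form
$$e_{k+1}=e_k-\eta J_k^*(J_ke_k+\zeta_k)+\mathbf d_k, \tag{3}$$
which Lemma C.2 controls.

Set $\Delta_k=\max_i\|x_{k,i}-x_i\|$ and $\phi=1-\eta\lambda_0/2$. Assumption 3.3 gives $\phi^K\le\kappa^2$.

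Fix a constant $\nu_0\le1$ so small that the following hold whenever $\Delta:=\max_i\|\tilde x_i-x_i\|\le\nu_0$. Both $J\tilde J^*$ and $\tilde J\tilde J^*$ are within $\lambda_0/2$ of $H$, and the $\tilde x_i$ are bounded away from zero and from being parallel. For an admissible process,
$$\Pr\Big(\max_{k\le K}\Delta_k>\nu_0\Big)\le2nd(K+1)e^{-\nu_0^2/(2\kappa^2)}\le\delta .$$

We always work on the event that $\max_k\Delta_k\le\nu_0$ and that the conclusion of Lemma C.3 holds. There, $f_0$ is $C$-Lipschitz, and $f(W_k,x)$ may be replaced by $F(\theta_k,x)$ at a cost of $\kappa^2$. Each proof discards a bounded number of events of probability at most $\delta$, after which we rescale $\delta$.

The minimum-norm solution of $F(\theta,\tilde X)=y$ is
$$\theta^\star(\tilde X,y)=\tilde J^*\mathbf a,\qquad \mathbf a=(\tilde J\tilde J^*)^{-1}\big(y-f_0(\tilde X)\big)=O(1). \tag{4}$$
By Lemma C.1, $F(\theta^\star,\cdot)$ is $C$-Lipschitz and $\theta^\star=J^*\mathbf a+O(\sqrt\Delta)$.

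## A Proofs in Section 4

### A.1 Proof of Theorem 4.2

Take $\nu_1\le\nu_0/3$, so that $\Delta_k\le3\nu\le\nu_0$. Write $I=[-\nu_1,\nu_1]$ and $x(p)=x_1+pv$.

**Step 1: the projected kernel.** Let $\Pi$ project onto the orthogonal complement of $\{\Phi(\tilde x_i):i\ge2\}$. Define
$$\Psi(p)=\Pi\,\Phi(x(p)),\qquad Q(p,q)=\langle\Psi(p),\Psi(q)\rangle .$$
The number $Q(p,p)$ is a Schur complement of a Gram matrix with least eigenvalue at least $\lambda_0/2$. Hence $Q(p,p)\ge\lambda_0/2$.

Let $\vartheta(p)$ be the polar angle of $x(p)$ in the plane of $x_1$ and $v$, oriented so that it increases. Then
$$Q(p,q)=S(p,q)-|p-q|\,T(p,q),\qquad T(p,q)=\frac{x(p)^\top x(q)}{2\pi}\cdot\frac{\vartheta(p)-\vartheta(q)}{p-q}. \tag{5}$$
Here $S$ is $x(p)^\top x(q)/2$ minus a bounded bilinear form in the values $\mathcal K(x(p),\tilde x_i)$ and $\mathcal K(x(q),\tilde x_j)$, for $i,j\ge2$. The kernel $\mathcal K$ is smooth at non-parallel pairs, so $S$ and $T$ have bounded $C^2$ norms. Moreover,
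$$T(0,0)=\frac1{2\pi}\sqrt{\|x_1\|^2\|v\|^2-(x_1^\top v)^2}\ \ge c .$$
The inequality holds because $x_1\odot\xi$ is never parallel to $x_1$, and $\xi$ ranges over a compact set.

**Step 2: a Volterra equation.** Let $q\in I$, and let $G$ be Lipschitz on $I$ with $G(q)=0$. We claim that there is a Borel function $\mu$ such that
$$\int_q^pQ(p,w)\mu(w)\,dw=G(p)\quad(p\in I),\qquad \sup|\mu|\le C\,\mathrm{Lip}(G). \tag{6}$$
For bounded $\mu$, the left side is Lipschitz in $p$ and vanishes at $q$. Its derivative is almost everywhere
$$Q(p,p)\mu(p)+\int_q^p\partial_1Q(p,w)\mu(w)\,dw .$$
For small $\nu_1$, the integral operator here has norm at most $C\nu_1\le\lambda_0/4$ on bounded functions. A Neumann series therefore gives a $\mu$ for which this derivative equals $G'$. This proves the claim.

Let $\mu_q$ solve (6) for $G(p)=1-Q(p,q)/Q(q,q)$. The series shows that $\mu_q(w)$ is jointly Borel, and $|\mu_q|\le C$. Define
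$$R(p,q)=\frac{\Psi(q)}{Q(q,q)}+\int_q^p\mu_q(w)\Psi(w)\,dw,\qquad \Gamma(p,q)=\langle R(p,q),\Psi(0)\rangle-1 .$$
By (6), $\langle R(p,q),\Psi(p)\rangle=1$. Consequently,
$$\Gamma(p,q)=\langle R(p,q),\Psi(0)-\Psi(p)\rangle=\frac{Q(0,q)-Q(p,q)}{Q(q,q)}+O\big(|p|\,|p-q|\big).$$
Expanding (5) gives (1), with $\gamma_1=-\partial_1S(0,0)/Q(0,0)$ and $\gamma_2=T(0,0)/Q(0,0)$.

**Step 3: an interpolating curve.** Let $\theta^\sharp=\theta^\star(X_0,y)$. By homogeneity, $F(\theta^\sharp,x(p(0)))=b(0)$. Let $\mu^\sharp$ solve (6) for $q=p(0)$ and $G(p)=b(0)-F(\theta^\sharp,x(p))$. Set
$$\Theta(u)=\theta^\sharp+\int_{p(0)}^{p(u)}\mu^\sharp(w)\Psi(w)\,dw+\int_0^uR\big(p(u),p(s)\big)b'(s)\,ds .$$

The first two terms give the prediction $b(0)$ at $x(p(u))$, and the third adds $b(u)-b(0)$. Both integrals are orthogonal to $\Phi(\tilde x_i)$ for $i\ge2$. By homogeneity,
$$F(\Theta(\omega k),X_k)=y\qquad(0\le k\le K). \tag{7}$$
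At the clean input, we have $F(\theta^\sharp,x_1)=y_1+O(\nu)$ and $b(U)-b(0)=O(\nu)$. Hence
$$F(\Theta(U),x_1)-y_1=\int_0^U\Gamma\big(p(U),p(u)\big)b'(u)\,du+O(\nu). \tag{8}$$

Now substitute the path $p$ for the variable $w$ in the integrals, and apply Fubini's theorem. This gives $\Theta(u)=\theta^\sharp+\int_0^u\Lambda(s)\Psi(p(s))\,ds$, where
$$\Lambda(u)=\frac{b'(u)}{Q(p(u),p(u))}+p'(u)\Big(\mu^\sharp(p(u))+\int_0^u\mu_{p(s)}(p(u))\,b'(s)\,ds\Big).$$
In particular, $|\Lambda|\le\bar\Lambda:=C(\nu+\nu^2U)$.

**Step 4: discretization.** In both cases of the theorem we have $U\le t$, so $\omega=\eta U/t\le1/4$. Divide the iterations into $B$ consecutive blocks. Use blocks of length $1$ in case (i) and of length $\lfloor1/\omega\rfloor$ in case (ii), with the last block possibly shorter.

Let $k'$ be the start of a block, and let $k\le K$ lie in that block or be the start of the next. Define the quadrature error
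$$Z(k',k)=\sum_{j=k'}^{k-1}\int_{\omega j}^{\omega(j+1)}\Lambda(s)\big(\Psi(p(s))-\Psi(p(\omega j))\big)\,ds .$$
We claim that $\|Z(k',k)\|\le\bar\Lambda\omega\varrho$, with $\varrho=C\sqrt\omega$ in case (i) and $\varrho=C\sqrt\nu$ in case (ii).

In case (i), this follows from Lemma C.1(b). In case (ii), take a unit vector $\theta$. Then $|\langle\theta,Z\rangle|$ is at most $\bar\Lambda\omega$ times the total variation of $s\mapsto\langle\Pi\theta,\Phi(x(p(s)))\rangle$ over the block. The block has at most three monotone pieces, so Lemma C.1(c) bounds this variation by $C\sqrt\nu$.

For $k$ in the block starting at $k'$, put $\tilde\theta_k=\Theta(\omega k)-Z(k',k)$. With $\Lambda_k=\int_{\omega k}^{\omega(k+1)}\Lambda$, we obtain
$$\tilde\theta_{k+1}=\tilde\theta_k+\Lambda_k\Psi(p(\omega k))-\mathbf d_k .$$
Here $\mathbf d_k=-Z(k',k+1)$ if $k$ ends a block, and $\mathbf d_k=0$ otherwise.

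**Step 5: gradient descent follows the curve.** By the definition of $\Pi$, we can write $\Psi(p(\omega k))=J_k^*\mathbf s_k$ with $\|\mathbf s_k\|\le C$. By (7), the difference $e_k=\theta_k-\tilde\theta_k$ obeys (3) with $e_0=-\theta^\sharp$ and
$$\zeta_k=J_k\big(\tilde\theta_k-\Theta(\omega k)\big)+\Lambda_k\mathbf s_k/\eta .$$
Since $\omega/\eta=U/t$, we have
$$\|\zeta_k\|+\|\mathbf d_k\|/\eta\le C\bar\Lambda U/t,\qquad \sum_k\|\mathbf d_k\|\le B\bar\Lambda\omega\varrho .$$
Lemma C.2(c), Lemma C.3 and (8) now give (2), with
$$|\mathcal E|\le C\Big(\nu+\bar\Lambda\frac Ut+\bar\Lambda\sqrt\nu\,\Big(\frac U{\sqrt t}+B\omega\varrho\Big)\Big).$$

In case (i), $\bar\Lambda\le CU$, $B\omega\le2U$ and $\varrho\le C\sqrt{U/t}$. Hence $|\mathcal E|\le C(1+U^{5/2}/\sqrt t)\le C$.

In case (ii), put $\epsilon=U\sqrt{\nu/t}\le1$. We have $\bar\Lambda\le C\nu^2U$ and $B\le CU$. Also $\nu t\ge1$, so $\omega\le U/t\le\epsilon$. Hence $|\mathcal E|\le C(\nu+\nu^2U(\epsilon+\epsilon^2))$, as required. ∎

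## B Proofs in Section 5

### B.1 Proof of Theorem 5.1

Let $\bar\theta_k$ be the kernel iterates without masks, and let $\bar{\mathbf r}_k=F(\bar\theta_k,X)-y$. Then $\|\bar{\mathbf r}_k\|\le C(1-\eta\lambda_0)^k$ and $\bar\theta_k=-\eta J^*\sum_{j<k}\bar{\mathbf r}_j$. By Lemma C.1(a), $F(\bar\theta_k,\cdot)$ is $C$-Lipschitz.

The difference $e_k=\theta_k-\bar\theta_k$ obeys (3) with $e_0=0$ and
$$\zeta_k=F(\bar\theta_k,X_k)-F(\bar\theta_k,X),\qquad\mathbf d_k=-\eta(J_k-J)^*\bar{\mathbf r}_k .$$
Thus $\|\zeta_k\|\le C\Delta_k$ and $\|\mathbf d_k\|\le C\eta\sqrt{\Delta_k}(1-\eta\lambda_0)^k$. Lemma C.2(a) and (b), the sum (11) and Cauchy–Schwarz give
$$\|e_j\|^2\le M_j:=C\eta\sum_{i<j}\big(\Delta_i^2+(1-\eta\lambda_0)^i\Delta_i\big),$$
$$\|Je_k\|^2\le C\phi^{2k}+C\eta\sum_{j<k}\phi^{k-1-j}\big(\Delta_jM_j+\Delta_j^2\big).$$

The Gaussian marginals give $\mathbb E\Delta_j^3\le C\kappa^3$. Hölder's inequality then gives $\mathbb E\Delta_j\Delta_i^2\le C\kappa^3$ and $\mathbb E\Delta_j\Delta_i\le C\kappa^2$, under any joint law. So the right side of the last display has expectation at most $C(\phi^{2k}+\kappa^2+\kappa^3\eta k)$. Since $F(\theta_k,X)-y=\bar{\mathbf r}_k+Je_k$, Markov's inequality proves the first claim.

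For the second claim, $e_k=\theta_k-\theta^\star(X,y)$ obeys (3) with $\mathbf d_k=0$ and $\zeta_k=F(\theta^\star(X,y),X_k)-y=O(\Delta_k)$. Lemma C.2(a) gives
$$\eta\sum_{k<K}\|F(\theta_k,X_k)-y\|^2\le C+C\eta\sum_{k<K}\Delta_k^2 .$$
Divide by $t$ and apply Markov's inequality. ∎

### B.2 Proof of Theorem 5.2 and Theorem 5.3(b), (c)

**Coordinates for a Gaussian mask.** Define a function $h$ and a vector $\xi$ as follows.

- If $\ell=2$, let $h$ be the identity, and let $\xi=(1,-1)/\sqrt2$ on the support of $x_1$.
- If $\ell\ge3$, let $h$ be the increasing map that transports $\mathcal N(0,1)$ to the chi distribution with $\ell-1$ degrees of freedom. Draw $\xi$ uniformly from the unit vectors allowed in Section 4.

In both cases $h$ is smooth and $h'>0$. If $\alpha,\beta$ are standard Gaussians, independent of each other and of $\xi$, then
$$\mathbf 1+\kappa\big(\alpha\mathbf 1/\sqrt\ell+h(\beta)\xi\big)\sim\mathcal N(\mathbf 1,\kappa^2I_\ell).$$
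Used as the mask on the support of $x_1$, this vector produces the input $g(x_1+pv)$, where
$$g=1+\kappa\alpha/\sqrt\ell,\qquad p=\kappa h(\beta)/g. \tag{9}$$
The vector $\xi$, the other coordinates of this mask, and the masks of all other samples are drawn once, independently, and then kept fixed. After discarding probability $\delta$, all the standard Gaussian variables in this subsection are bounded by $C$.

**Frozen masks.** Keep $\alpha$ and $\beta$ fixed as well, so that $X_k=\tilde X$ for all $k$. Then $\theta_K=\theta^\star(\tilde X,y)+O(\phi^K)$. The function $F(\theta^\star,\cdot)$ is Lipschitz and interpolates the labels at $\tilde X$. Hence $\mathcal L(W_K)\le C\kappa^2$.

For the lower bound, let $P(\tilde x_1,\tilde y_1)$ be the value $F(\theta^\star,x_1)$, viewed as a function of the first training pair. By (4), $P$ is Lipschitz in $\tilde x_1$. It is affine in $\tilde y_1$ with slope $1+O(\kappa)$, because the slope equals $1$ when $\tilde X=X$. By homogeneity,
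$$P\big(g(x_1+pv),y_1\big)=P\big(x_1+pv,\,y_1/g\big)=P\big(x_1+\kappa h(\beta)v,\,y_1\big)-\frac{\kappa y_1}{\sqrt\ell}\,\alpha+O(\kappa^2).$$
The first term on the right does not involve $\alpha$, and $\alpha$ has a bounded density. Conditioning on the other variables, we find $|f(W_K,x_1)-y_1|\ge c\kappa$ outside an event of probability $\delta$.

This proves Theorem 5.3(b). It also proves Theorem 5.2 whenever $\kappa t$ is at most a constant.

**Rotating masks.** Let $(\alpha(u),\beta(u))=\mathbf A\cos u+\mathbf B\sin u$, with $\mathbf A,\mathbf B$ independent $\mathcal N(0,I_2)$ vectors, and use $u=\omega k$ at iteration $k$. The resulting process is stationary and admissible. It is jointly Gaussian if $\ell=2$. On the dataset of Theorem 5.3, it has the law stated in part (c), by rotational invariance.

By (9), it is a slow path of amplitude $\nu=C\kappa$. After discarding probability $\delta$, the amplitude of $\beta$ is also at least $c$. The function $h\circ\beta$ has exactly two critical points per period, both nondegenerate. Since $p/\kappa$ is within $O(\kappa)$ of $h\circ\beta$ in $C^2$, the same holds for $p$ when $\kappa$ is small. So the monotonicity condition of Theorem 4.2(ii) is satisfied.

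Put
$$\beta_*=\beta(U),\qquad D(z)=|h(z)-h(\beta_*)|-|h(z)| .$$
The function $D$ is monotone. Almost surely $h(\beta_*)\neq0$, and then $D$ is strictly monotone on a one-sided neighborhood of $\beta_*$. By (1) and (9),
$$\Gamma\big(p(U),p(u)\big)b'(u)=-\frac{y_1\kappa^2}{\sqrt\ell}\Big(\gamma_1h(\beta_*)+\gamma_2D(\beta(u))+\Omega\Big)\alpha'(u), \tag{10}$$
where $\Omega=O(\kappa)$.

Define
$$\mathcal A=\int_0^{2\pi}D(\beta(u))\,\alpha'(u)\,du .$$
We show that $\mathcal A\ne0$ almost surely. Write
$$\beta(u)=\beta_1\cos(u-u_0),\qquad \alpha(u)=\alpha_1\cos(u-u_0)+\alpha_2\sin(u-u_0),$$
with $\beta_1>0$. The $\alpha_1$ term integrates to zero, so
$$\mathcal A=\alpha_2\int_0^{2\pi}\big(D(\beta_1\cos u)-D(0)\big)\cos u\,du .$$
The integrand is continuous and has constant sign, because $D$ is monotone. It is not identically zero, because $|\beta_*|<\beta_1$ almost surely. Finally, $\alpha_2\ne0$ almost surely.

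By stationarity and periodicity, the law of $\mathcal A$ depends only on $\ell$. Hence $|\mathcal A|\asymp1$ with probability at least $1-\delta$.

Sum (10) over the full periods in $[0,U]$ and apply Theorem 4.2(ii). For $1/\nu\le U\le\sqrt{t/\nu}$, this gives
$$f(W_K,x_1)-y_1=\kappa^2U\left(-\frac{y_1\gamma_2}{2\pi\sqrt\ell}\,\mathcal A+O\Big(\kappa+\frac1{\kappa U}+U\sqrt{\kappa/t}\Big)\right).$$
For $C/\kappa\le U\le c\sqrt{t/\kappa}$, the first term dominates. So the residual has order $\kappa^2U$, which proves Theorem 5.3(c).

If $\kappa t$ exceeds a large constant, we may choose $\omega$ so that $U=c\sqrt{t/\kappa}$. Then $\mathcal L(W_K)\ge c'\kappa^3t$ for a constant $c'>0$. This is the remaining case of Theorem 5.2. ∎

### B.3 Proof of Theorem 5.3(d)

Use the coordinates (9) with $\ell=2$. Then $(\alpha,\beta)$ is an orthogonal transform of $\mathbf z$, so $\alpha$ and $\beta$ are independent processes with covariance $\rho$. Since $n=1$, the function $\Gamma$ is deterministic.

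The supremum norm of a continuous Gaussian process on a unit interval has a sub-Gaussian tail (Fernique's theorem). By a union bound,
$$\kappa\sup_{[0,U]}\big(\|\mathbf z\|+\|\mathbf z'\|\big)\le\nu_1/4$$
except with probability $CUe^{-c/\kappa^2}\le\delta$. On this event, Theorem 4.2(i) applies with $\nu=\nu_1$.

The expansion (10) also holds on this event. Its remainder $\Omega$ is a function of $(\mathbf z(U),\mathbf z(u))$ with
$$|\Omega|\le C\kappa\big(\|\mathbf z(U)\|^2+\|\mathbf z(u)\|^2\big).$$
Extend $\Omega$ by zero when either argument has norm above $\nu_1/(4\kappa)$. We estimate the integral of the right side of (10) under the original law of $\mathbf z$, omitting the prefactor.

The $\gamma_1$ term integrates to $\gamma_1\beta_*(\alpha(U)-\alpha(0))$, which is $O(1)$ in $L^1$. So is the integral of the other two terms over $[U-1,U]$.

The path on $[0,U-1]$ is independent of $\mathbf z(U)$. Also, $\alpha'(u)$ is independent of $\mathbf z(u)$, because $\rho'(0)=0$. Given $\mathbf z(U)$, the processes $\Omega\alpha'$ and $D(\beta)\alpha'$ on $[0,U-1]$ are therefore centered and stationary, with range of dependence one. In particular,
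$$\mathbb E\Big(\int_0^{U-1}\Omega\,\alpha'\,du\Big)^2\le C\kappa^2U .$$

A centered, stationary, finitely dependent sequence with finite third moments satisfies the central limit theorem, with variance equal to the sum of its autocovariances (Hoeffding and Robbins, 1948). Apply this to integrals over unit intervals. For each fixed $\beta_*$, as $U\to\infty$,
$$Y_U:=\frac1{\sqrt U}\int_0^{U-1}D(\beta(u))\alpha'(u)\,du\ \Longrightarrow\ \mathcal N\big(0,V(\beta_*)\big).$$
If $D_j$ are the coefficients of $D$ in the orthonormal Hermite basis, then
$$V(\beta_*)=\int_{\mathbb R}\mathbb E\big[D(\beta(0))D(\beta(u))\big]\,(-\rho''(u))\,du=\sum_{j\ge0}D_j^2\int_{\mathbb R}\rho^j\,(-\rho'') .$$

Each function $\rho^j(-\rho'')$ is continuous, compactly supported and positive definite, so its integral is nonnegative. The term $j=1$ equals $D_1^2\int(\rho')^2$. It is positive for $\beta_*\ne0$, because $D$ is then monotone and nonconstant.

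The law of $Y_U$ does not involve $\kappa$. Averaging over $\beta_*\sim\mathcal N(0,1)$, we see that it converges to a law with no atom at zero. Hence $|Y_U|\asymp1$ with probability at least $1-\delta$, for all large $U$.

For small $\kappa$, the integral in (2) therefore has order $\kappa^2\sqrt U$. This dominates $|\mathcal E|\le C$ once $U$ is a large enough multiple of $\kappa^{-4}$. ∎

### B.4 Proof of Theorem 5.3(a)

Condition on the initialization. Let $x^\perp=(1,-1)/\sqrt2$, and write the masked input as $g(x_1+px^\perp)$. The density of $(g,p)$ is proportional to
$$|g|\exp\Big(-\frac{(g-1)^2+g^2p^2}{\kappa^2}\Big).$$
Put $s=1/(1+p^2)$ and $z=(g-s)/\sqrt s$. Given $p$, the density of $z$ is proportional to $|s+\sqrt s\,z|\,e^{-z^2/\kappa^2}$.

Let $\nu=C\kappa\sqrt{\log K}$, which is small by Assumption 3.3. Condition every mask on $|p|,|z|\le\nu$. This preserves independence and discards probability at most $\delta$.

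Let $V\le\nu^2$ be the variance of the density proportional to $e^{-z^2/\kappa^2}$ on $[-\nu,\nu]$. Then
$$G(p):=\frac{\mathbb E[g\mid p]}{\mathbb E[g^2\mid p]}=\frac{s+V}{s^2+3sV}.$$
This function is $C$-Lipschitz and equals $1+O(\nu^2)$ on $[-\nu,\nu]$.

We next realize $G$ in the feature space. Choose $a=O(1)$ so that the Lipschitz function
$$G_1(p)=G(p)-F\big(a\Phi(x_1),\,x_1+px^\perp\big)$$
vanishes at $p=-\nu$. A neuron with $w^\top x^\perp>0$ is active exactly when $p\ge q(w):=-w^\top x_1/w^\top x^\perp$. On this set of neurons, $q$ has sub-probability density $1/(2\pi(1+q^2))$.

Define $\theta'(w)=2\pi(1+q^2)G_1'(q)\,x_1$ when $w^\top x^\perp>0$ and $|q|\le\nu$, and $\theta'(w)=0$ otherwise. Then $\|\theta'\|\le C\sqrt\nu$, and
$$\langle\theta',\Phi(x_1+px^\perp)\rangle=\int_{-\nu}^pG_1'=G_1(p)\qquad(|p|\le\nu).$$
So $\theta^\circ=a\Phi(x_1)+\theta'$ satisfies $F(\theta^\circ,x_1+px^\perp)=G(p)$ on $[-\nu,\nu]$.

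The difference $\theta_k-\theta^\circ$ obeys (3) with $\mathbf d_k=0$ and $\zeta_k=g_kG(p_k)-1$. We have $|\zeta_k|\le\bar\zeta:=C\nu$, and the choice of $G$ gives $\mathbb E[J_k^*\zeta_k]=0$.

Split this difference as $e_k'+e_k''$. Here $e'$ starts at $-\theta^\circ$ and has no forcing, while $e''$ starts at zero and has forcing $\zeta$. Lemma C.2(c) gives $|Je_K'|\le C\nu$.

By independence, $e''_k$ is centered. With $A_k=J_k^*J_k$, its covariance operator satisfies
$$\Sigma_{k+1}=\mathbb E\big[(I-\eta A_k)\Sigma_k(I-\eta A_k)\big]+\eta^2\,\mathbb E[\zeta_k^2A_k].$$
Since $(I-\eta A_k)^2\preceq I-\eta A_k$, induction gives $\Sigma_k\preceq\eta\bar\zeta^2I$. Thus $\mathbb E|Je_K''|^2\le C\nu^2$.

Finally, $F(\theta^\circ,x_1)=1+O(\nu^2)$. Markov's inequality gives $\mathcal L(W_K)\le C\nu^2$. ∎

## C Auxiliary Results

### C.1 Tangent Features

**Lemma C.1.**

*(a) The function $\mathcal K(\cdot,x')$ is $\|x'\|$-Lipschitz.*

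*(b) If $\|x\|,\|x'\|\le2$, then $\|\Phi(x)-\Phi(x')\|\le2\|x-x'\|^{1/2}$. In particular, $\|J_k-J\|\le C\sqrt{\Delta_k}$.*

*(c) If $\|v\|\le1$ and $\nu\le\nu_0$, then $p\mapsto\langle\theta,\Phi(x_1+pv)\rangle$ has total variation at most $C\sqrt\nu\,\|\theta\|$ on $[-\nu,\nu]$.*

*Proof.* For (a), the gradient of $\angle(x,x')$ in $x$ has norm at most $1/\|x\|$ wherever it exists. So the gradient of $\mathcal K(\cdot,x')$ has norm at most $(\frac12+\frac1{2\pi})\|x'\|$.

For (b), apply (a) to
$$\|\Phi(x)-\Phi(x')\|^2=\big(\mathcal K(x,x)-\mathcal K(x',x)\big)+\big(\mathcal K(x',x')-\mathcal K(x,x')\big).$$

For (c), fix $w$. The indicator $\mathbb I\{w^\top(x_1+pv)\ge0\}$ changes at most once on $[-\nu,\nu]$. The set $E$ of those $w$ for which it changes has Gaussian measure $\angle(x_1-\nu v,x_1+\nu v)/\pi\le C\nu$. The variation is therefore at most
$$\mathbb E_w\big[\|\theta(w)\|\,(2\nu+2\,\mathbb I_E(w))\big],$$
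and Cauchy–Schwarz finishes the proof. ∎

### C.2 Stability of the Kernel Iteration

**Lemma C.2.** *Suppose that $\Delta_k\le\nu_0$ for all $k$, and that $(e_k)$ obeys (3).*

*(a) We have*
$$\|e_k\|\le\|e_0\|+\Big(\eta\sum_{j<k}\|\zeta_j\|^2\Big)^{1/2}+\sum_{j<k}\|\mathbf d_j\| .$$
*If all $\mathbf d_j$ vanish, then also $\frac\eta2\sum_{j<k}\|J_je_j+\zeta_j\|^2\le\|e_0\|^2+\eta\sum_{j<k}\|\zeta_j\|^2$.*

*(b) We have*
$$\|Je_k\|\le\phi^k\|Je_0\|+C\sum_{j<k}\phi^{k-1-j}\big(\eta\sqrt{\Delta_j}\,\|e_j\|+\eta\|\zeta_j\|+\|\mathbf d_j\|\big).$$

*(c) Suppose in addition that $\Delta_k\le\Delta\le\nu_0$ and $\|\zeta_k\|+\|\mathbf d_k\|/\eta\le\bar\zeta$ for all $k$, and that $e_0=J^*\mathbf a+O(\sqrt\Delta)$ with $\mathbf a=O(1)$. Then*
$$\|Je_K\|\le C\Big(\kappa^2+\Delta+\bar\zeta+\sqrt\Delta\,\Big(\bar\zeta\sqrt t+\sum_{j<K}\|\mathbf d_j\|\Big)\Big).$$

*Proof.* (a) We have $\eta\|J_k\|^2\le2n\eta\le\frac12$. First let all $\mathbf d_j$ vanish, and put $\mathbf r=J_ke_k+\zeta_k$. Then
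$$\|e_{k+1}\|^2\le\|e_k\|^2-2\eta\langle\mathbf r-\zeta_k,\mathbf r\rangle+\frac\eta2\|\mathbf r\|^2\le\|e_k\|^2-\frac\eta2\|\mathbf r\|^2+\eta\|\zeta_k\|^2 .$$
Summing gives both claims in this case. The general case follows by linearity, since each $I-\eta J_k^*J_k$ has norm at most one.

(b) Write
$$Je_{k+1}=(I-\eta JJ_k^*)Je_k-\eta JJ_k^*\big((J_k-J)e_k+\zeta_k\big)+J\mathbf d_k .$$
The choice of $\nu_0$ gives $\|I-\eta JJ_k^*\|\le\phi$. Apply Lemma C.1(b) and iterate.

(c) Let $\bar e_k=J^*(I-\eta H)^k\mathbf a$. Then $e_k-\bar e_k$ obeys (3), with $\mathbf d_k$ replaced by $\mathbf d_k-\eta(J_k^*J_k-J^*J)\bar e_k$. The norms of the added terms sum to $O(\sqrt\Delta)$. So (a) gives
$$\|e_k\|\le C(1-\eta\lambda_0)^k+C\sqrt\Delta+\bar\zeta\sqrt t+\sum_{j<K}\|\mathbf d_j\| .$$
Insert this into (b). The claim follows from $\phi^K\le\kappa^2$ and
$$\eta\sum_{j<k}\phi^{k-1-j}(1-\eta\lambda_0)^j\le\frac{2\phi^k}{\lambda_0}. \tag{11}$$
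∎

### C.3 Finite Width

**Lemma C.3.** *With probability at least $1-\delta$ over the initialization, $f_0$ is $C$-Lipschitz and the following holds. For every input sequence with $\max_{k<K}\Delta_k\le\nu_0$,*
$$\sup_{k\le K,\ \|x\|\le2}\big|f(W_k,x)-F(\theta_k,x)\big|\le\kappa^2 .$$

*Proof.* We use a maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). For i.i.d. variables $Z_r$, a square-integrable function $\psi$, and a suitably measurable VC class of sets $\mathcal S$,
$$\mathbb E\sup_{S\in\mathcal S}\Big|\frac1{\sqrt m}\sum_{r=1}^m\big(\psi(Z_r)\mathbb I_S(Z_r)-\mathbb E[\psi\,\mathbb I_S]\big)\Big|\le C_{\mathcal S}\|\psi\|_{L^2},$$
where $C_{\mathcal S}$ depends only on the VC dimension. Take $Z_r=(a_r,w_{0,r})$, and let $\mathcal S$ consist of the intersections of two closed affine half-spaces in $w$.

The coordinates of $aw$, used as $\psi$, bound $\sup_x\|\nabla f_0(x)\|$. So $f_0$ is $C$-Lipschitz with the required probability. The choice $\psi=1$ gives two more facts, uniformly over nonzero $x,x'$ of norm at most $2$ and over $M>0$:

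- The empirical kernel $\frac1m\sum_rx^\top x'\,\mathbb I\{w_{0,r}^\top x\ge0,\ w_{0,r}^\top x'\ge0\}$ is within $C/\sqrt m$ of $\mathcal K(x,x')$.
- The fraction of neurons with $|w_{0,r}^\top x|\le M\|x\|$ is at most $C(M+1/\sqrt m)$.

Define
$$\mathbf r_j=f(W_j,X_j)-y,\qquad \hat\theta_k=-\eta\sum_{j<k}J_j^*\mathbf r_j,\qquad \varepsilon_k=\sup_{\|x\|\le2}\big|f(W_k,x)-F(\hat\theta_k,x)\big| .$$
We prove by induction that $\varepsilon_k\le Ct^2/\sqrt m\le1$. Clearly $\varepsilon_0=0$.

Suppose that $\varepsilon_j\le1$ for $j<k$. Then $\hat\theta_j$ obeys (3) with $\mathbf d_j=0$ and $\zeta_j=\mathbf r_j-J_j\hat\theta_j=O(1)$. Lemma C.2(a) and Cauchy–Schwarz give $\eta\sum_{j<k}\|\mathbf r_j\|\le Ct$. Hence every neuron stays within $M=Ct/\sqrt m$ of its initial value up to step $k$.

Fix $x\ne0$ and $j<k$. All but a fraction $Ct/\sqrt m$ of the neurons keep their initial activation at $x$ and at $x_{j,1},\dots,x_{j,n}$. At step $j$, these neurons change the output exactly as the empirical kernel prescribes. For each remaining neuron, both the actual change and the prescribed change are $O(\eta\|\mathbf r_j\|/m)$. Therefore
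$$f(W_{j+1},x)-f(W_j,x)=-\eta\sum_{i=1}^n(\mathbf r_j)_i\,\mathcal K(x,x_{j,i})+O\big(\eta\|\mathbf r_j\|\,t/\sqrt m\big).$$
Summing over $j<k$ gives $\varepsilon_k\le Ct^2/\sqrt m$, which closes the induction.

Finally, $\hat\theta_k-\theta_k$ obeys (3) with zero initial value, $\mathbf d_j=0$ and $\|\zeta_j\|\le\sqrt n\,\varepsilon_j$. By Lemma C.2(a), $\|\hat\theta_k-\theta_k\|\le Ct^{5/2}/\sqrt m$. The total error is thus $O(t^{5/2}/\sqrt m)$, which is at most $\kappa^2$ by Assumption 3.3. ∎
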